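# Resampling-Free Kolmogorov–Smirnov Tests for the Equality of Two Cumulative Incidence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian limit of a difference of Aalen–Johansen estimators is in general not Markov, and Kolmogorov–Smirnov-type tests for equal cumulative incidence functions are therefore calibrated by resampling. We show that Brownian critical values can be used nevertheless. It suffices to replace the factor $1-F_1$ in the Hall–Wellner construction by an explicit scale function. The resulting tests are consistent and keep every nominal level asymptotically, under group-specific left-truncation and right-censoring. Without the replacement, the classical tables are conservative under left-truncation but liberal under right-censoring, where the size can approach one. For right-censored data we bound the loss of level explicitly. If both groups share a censoring distribution, the new scale function is optimal, and the equal-precision test has a relative level error that vanishes for small levels. The results also yield simultaneous confidence bands.

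## 1 Introduction

This article concerns critical values for the comparison of two cumulative incidence functions (CIFs) in a weighted supremum norm. Without competing risks, the Kaplan–Meier process converges to a rescaled, time-changed Brownian motion. Doob's (1949) transformation then leads to the tabulated critical values of Hall and Wellner (1980) and Nair (1984). A competing risk generally destroys this representation; see the discussion in Dobler et al. (2017).

The established remedy is simulation. Lin (1997) carried the Hall–Wellner and equal-precision weights over to CIFs and calibrated them with normal multipliers. Bajorunaite and Klein (2007) studied the two-sample test, and more general multiplier schemes were justified by Beyersmann et al. (2013), Dobler et al. (2017) and Dietrich et al. (2023). To avoid simulation, Dobler and Pauly (2014) proposed moment approximations for a Cramér–von Mises statistic. They expected conservative critical values, but obtained no level guarantee. For their Kolmogorov–Smirnov statistic, resampling remained the only option.

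We ask whether this second statistic has an approximation that is provably conservative. In particular, can the classical tables be used although the limit is not Brownian? The answer is affirmative for all observation patterns in their model. The most obvious use of the tables, however, errs in opposite directions under truncation and under censoring.

The difficulty is that Slepian's (1962) inequality does not extend to two-sided boundaries in general (Šidák, 1968). Markov-type lower bounds for rectangle probabilities are known under multivariate total positivity (Glaz and Johnson, 1984), which we do not assume. Instead we use the method by which Royen (2014) proved the Gaussian correlation inequality; see also Latała and Matlak (2017). Royen (2015) derived from it a two-sided Slepian-type inequality under an M-matrix condition. The comparison behind our conservative bound is of that kind, and its idea is his. To our knowledge, the reverse comparison, the scale function and the consequences for CIFs are new.

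Section 2 fixes the model. Section 3 contains the tests and the results on their size, and Section 4 evaluates the bounds in an example. A discussion follows in Section 5, and the Appendix contains all proofs.

## 2 Notation, Model and Estimators

Consider two independent groups $k=1,2$ of sizes $n_k$, where $n=n_1+n_2$ and $n_1/n\to p\in(0,1)$. Put $\pi_1=1-p$ and $\pi_2=p$. Group $k$ has cause-specific hazards $\alpha_j^{(k)}$, $j=1,2$, survival function $S^{(k)}$ and CIFs
$$F_j^{(k)}(t)=\int_0^tS^{(k)}(u)\,\alpha_j^{(k)}(u)\,du .$$
We write $S_j^{(k)}=1-F_j^{(k)}$ and $S_{\min}=\min_kS^{(k)}$.

The observed counting processes $N_j^{(k)}$ have intensities $Y^{(k)}\alpha_j^{(k)}$, where $Y^{(k)}$ is the number at risk. Fix $I=[t_1,t_2]$ with $S_{\min}(t_2)>0$, and suppose that
$$\sup_{[0,t_2]}\big|Y^{(k)}/n_k-y^{(k)}\big|\xrightarrow{p}0,\qquad \inf_{[0,t_2]}y^{(k)}>0. \tag{2.1}$$
We test $H_=:\{F_1^{(1)}=F_1^{(2)}\text{ on }I\}$ against its complement $H_{\ne}$. Unless stated otherwise, $H_=$ is assumed and $F$ denotes the common CIF on $I$. We require $F(t_1)<F(t_2)$ and $F>0$ on $I\setminus\{0\}$.

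Hats denote Aalen–Johansen and Kaplan–Meier estimators. By Theorem 2 of Dobler and Pauly (2014),
$$W_{n_1,n_2}=\sqrt{n_1n_2/n}\,\big(\hat F_1^{(1)}-\hat F_1^{(2)}\big)\xrightarrow{d}V$$
in the Skorohod space over $I$, where $V$ is a continuous centred Gaussian process. With $e_1^{(k)}=S_2^{(k)}$ and $e_2^{(k)}=F_1^{(k)}$, its covariance for $s\le t$ is
$$\zeta(s,t)=\sum_{j,k}\pi_k\int_0^s\{e_j^{(k)}(u)-F(s)\}\{e_j^{(k)}(u)-F(t)\}\frac{\alpha_j^{(k)}(u)}{y^{(k)}(u)}\,du. \tag{2.2}$$
The two braces have the same sign, so $\zeta\ge0$. The variance $\sigma^2(s)=\zeta(s,s)$ is positive on $I\setminus\{0\}$. Moreover, (2.2) is affine in $F(t)$:
$$\zeta(s,t)=\sigma^2(s)-b(s)\{F(t)-F(s)\},\qquad
b(s)=\sum_{j,k}\pi_k\int_0^s\{e_j^{(k)}(u)-F(s)\}\frac{\alpha_j^{(k)}(u)}{y^{(k)}(u)}\,du. \tag{2.3}$$

We estimate $F$ by $\hat F=(n_1\hat F_1^{(1)}+n_2\hat F_1^{(2)})/n$ and $b$ by
$$\hat b(s)=\frac{n_1n_2}{n}\sum_{j,k}\int_0^s\frac{\hat e_j^{(k)}(u)-\hat F_1^{(k)}(s)}{Y^{(k)}(u)^2}\,dN_j^{(k)}(u).$$
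Squaring the numerators of the integrands gives the usual estimator $\hat\sigma^2(s)$. All these estimators are uniformly consistent; see Corollary 1 of Dobler and Pauly (2014) and its proof.

Finally, let $w^{(k)}=S^{(k)}/y^{(k)}$ and $w=\pi_1w^{(1)}+\pi_2w^{(2)}$. Some results refer to one of two observation patterns.

- **(RC)** Both $w^{(k)}$ are non-decreasing. This holds under random right-censoring, where $1/w^{(k)}$ is the censoring survival function.
- **(LT)** Both $w^{(k)}$ are non-increasing. This holds under random left-truncation, where $1/w^{(k)}$ is proportional to the distribution function of the entry time.

In these cases we take the $w^{(k)}$ to be right-continuous, which does not affect (2.2).

## 3 The Testing Procedures

### 3.1 The Test Statistics

For a continuous weight $\rho:I\to(0,\infty)$, possibly estimated, let
$$T^{KS}=\sup_I\rho\,|W_{n_1,n_2}|.$$
A *scale function* is a continuous map $v:I\to(0,\infty)$, and its *clock* is $h_v=\sigma^2/v^2$. With a standard Brownian motion $B$, the process $V_v=v\,B(h_v)$ has the same variance function as $V$. As critical value we consider the $(1-\alpha)$-quantile $c_v$ of
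$$\sup_I\rho\,v\,|B(h_v)|. \tag{3.1}$$
If the clock is non-decreasing and $\rho=\psi(h_v)/v$, then (3.1) equals
$$\sup\{\psi(x)|B(x)|:\ x\text{ between }h_v(t_1)\text{ and }h_v(t_2)\}. \tag{3.2}$$

The quantiles of (3.2) are tabulated for two choices of $\psi$. For these two we always take the critical value from (3.2).

- The *Hall–Wellner test* uses $\psi(x)=1/(1+x)$. Then (3.2) is distributed as the maximal modulus of a Brownian bridge between the points $h_v(t_i)/\{1+h_v(t_i)\}$, $i=1,2$. In particular, Kolmogorov's quantile is an upper bound for $c_v$.
- The *equal-precision test* uses $\psi(x)=x^{-1/2}$, so that $\rho=1/\sigma$. Here we assume that type 1 events can occur before $t_1$. The statistic does not involve $v$, and $c_v$ depends only on $\alpha$ and $L_v=\log\{h_v(t_2)/h_v(t_1)\}$.

### 3.2 A Conservative Approximation

Call $v$ *valid* if $h_v$ is non-decreasing and
$$P\big(\sup_I\rho|V|>c\big)\le P\big(\sup_I\rho|V_v|>c\big)\quad\text{for all weights }\rho\text{ and all }c>0 .$$
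This property can be read off from pairs of time points.

**Theorem 1.** *A scale function $v$ is valid if and only if*
$$\zeta(s,t)\ge\sigma^2(s)\,\frac{v(t)}{v(s)}\quad\text{for all }s\le t\text{ in }I. \tag{3.3}$$

To solve (3.3), let $m(s)$ be the value of $F(t)$ at which the affine function in (2.3) would vanish, capped at one:
$$m(s)=\begin{cases}\min\{1,\ F(s)+\sigma^2(s)/b(s)\},&b(s)>0,\\ 1,&b(s)\le0.\end{cases}$$
Put $\underline m(t)=\inf_{t_1\le s\le t}m(s)$ and
$$v_*(t)=\{1-F(t_1)\}\exp\Big(-\int_{t_1}^t\frac{dF}{\underline m-F}\Big). \tag{3.4}$$
The Appendix shows that $\underline m-F\ge S_{\min}$. The estimator $\hat v_*$ is obtained by inserting $\hat F,\hat\sigma^2,\hat b$ and raising the denominator in (3.4) to $\hat S_{\min}$ wherever it is smaller. It needs no tuning parameter and is computed from cumulative sums over the ordered event times.

Let $\varphi^*=\mathbf 1\{T^{KS}>\hat c\}$. The weight is either fixed or the plug-in version of one of the two weights above. The critical value $\hat c$ results from inserting $\hat v_*$ and $\hat h_*=\hat\sigma^2/\hat v_*^2$ into (3.1) or (3.2), respectively.

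**Theorem 2 (A Brownian approximation).** *Suppose that (2.1) holds. Then $v_*$ is valid. For every $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}E\varphi^*\le\alpha\ \text{ under }H_=,\qquad \lim_{n\to\infty}E\varphi^*=1\ \text{ under }H_{\ne}.$$

**Remark 1.**

(a) Neither (RC) nor (LT) is assumed. Truncation and censoring may occur together and may differ between the groups.

(b) The limit of the one-sample process $\sqrt n(\hat F_1-F_1)$ has covariance (2.2) with two identical groups, so all results apply to it. With the Hall–Wellner critical value $\hat c$ and the one-sample estimators,
$$\hat F_1\pm\hat c\,\hat v_*(1+\hat h_*)/\sqrt n$$
is a simultaneous confidence band with asymptotic coverage at least $1-\alpha$.

(c) By (3.3), every $v$ for which $v/v_*$ is non-increasing is valid as well. In one sample, $\underline m-F\ge S$ shows that this includes $v(t)=\exp(-\int_0^t\alpha_1)$. Thus the Kaplan–Meier curve that treats competing events as censored estimates a valid scale function.

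### 3.3 The Classical Scale Function

Without a competing risk, $V$ has the law of $V_{v_0}$ for $v_0=1-F$. This is also the scale function in Lin's (1997) Hall–Wellner weight. It is tempting to combine $1-\hat F$ and the correct variance estimator with the classical tables. Write $h_0$ for the clock of $v_0$.

**Theorem 3 (Truncation versus censoring).**

*(a) Under (LT) we have $v_0=v_*$, so that $v_0$ is valid.*

*(b) Assume (RC) and $h_0(t_1)<h_0(t_2)$. For every $\alpha\in(0,1)$, the Hall–Wellner and equal-precision tests based on $v_0$ have asymptotic size at least $\alpha$.*

*(c) For every $\alpha\in(0,1)$ and both tests, the supremum of the asymptotic size over the models in (b) is one.*

### 3.4 Accuracy and Optimality

Let $a_*(\alpha)$ and $a_0(\alpha)$ be the asymptotic sizes of the equal-precision tests based on $v_*$ and $v_0$. Abbreviate $L_*=L_{v_*}$ and $L_0=L_{v_0}$, and put
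$$\Lambda=\int_I\frac{w\,dF}{\sigma^2},\qquad R=\frac{w(t_2)}{w(0)}.$$
For a common censoring distribution without an atom at zero, $1/R$ is the probability that the censoring time exceeds $t_2$.

**Theorem 4 (Size bounds).** *Suppose that $L_0>0$.*

*(a) Under (RC), for every $\alpha\in(0,1)$,*
$$\frac{L_0}{L_*}\,\alpha\ \le\ a_*(\alpha)\ \le\ \alpha\ \le\ a_0(\alpha)\ \le\ \frac{L_*}{L_0}\,\alpha . \tag{3.5}$$
*Furthermore, whatever the hazards,*
$$0\le L_*-L_0\le2\log R, \tag{3.6}$$
*and the upper bound is sharp for every $R$.*

*(b) For any observation pattern, $a_*(\alpha)/\alpha\to\Lambda/L_*$ and $a_0(\alpha)/\alpha\to\Lambda/L_0$ as $\alpha\downarrow0$. Under (RC) we have $\Lambda>L_0$ unless $V$ has the law of $V_{v_0}$.*

With a common censoring distribution, no valid scale function improves on $v_*$. The competing hazards may still differ between the groups.

**Theorem 5 (Optimality).** *Assume (RC) with $w^{(1)}=w^{(2)}$, and let $F_1^{(1)}=F_1^{(2)}$ on $[0,t_2]$. Then, for every fixed weight and every level, $v_*$ minimizes the quantile of (3.1) among all valid scale functions. If $t_1>0$, then $L_*=\Lambda$ and $a_*(\alpha)/\alpha\to1$ as $\alpha\downarrow0$.*

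In this situation the factor $L_*/L_0$ in the last inequality of (3.5) cannot be reduced, by Theorem 4(b).

## 4 Example: Unequal Competing Hazards

Consider the null model of the third simulation design in Dobler and Pauly (2014):
$$\alpha_1^{(1)}(t)=e^{-t},\qquad\alpha_2^{(1)}(t)=1-e^{-t},\qquad\alpha_1^{(2)}=\alpha_2^{(2)}=1 .$$
We take equal group sizes and the heaviest censoring of that design, which is exponential with rate one in both groups. Then $F(t)=(1-e^{-2t})/2$ and $w(t)=e^t$, and Lemma 6.3 below gives
$$\sigma^2(t)=\frac9{16}-\frac23e^{-t}+\frac{1+t}4e^{-2t}-\frac7{48}e^{-4t},\qquad
b(t)=\frac18+\frac t4+\frac{e^t}6-\frac7{24}e^{-2t}.$$

On $I=[0.1,1.5]$ we obtain $L_0\approx2.73$ and, by numerical quadrature, $L_*\approx2.81$. At the nominal level of 5%, (3.5) places the asymptotic size of the equal-precision test $\varphi^*$ between 4.85% and 5%. The classical scale function gives a size between 5% and 5.15%. The level guarantee therefore costs very little in this design.

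## 5 Conclusion and Discussion

The classical Brownian tables remain usable under competing risks. Their validity depends only on inequality (3.3), which has an explicit solution that can be estimated consistently. The customary factor $1-F_1$ is safe under pure left-truncation and liberal under right-censoring. For the equal-precision test, (3.5) and (3.6) bound its error in terms of the amount of censoring.

All size statements are asymptotic, and we have not studied small samples. The explicit lower bound on the size of $\varphi^*$ at a fixed level is proved only for the equal-precision test under (RC).

## 6 Appendix

We begin with three auxiliary results. The first is Royen's argument in the form needed here. For a matrix $C$, let $C_J$ denote the principal submatrix indexed by $J$. A *box* is a set $\prod_{i=1}^d[-c_i,c_i]$ with all $c_i>0$.

**Lemma 6.1.** *Let $C^0,C^1$ be positive definite $d\times d$ matrices such that $\operatorname{tr}\{(C^0_J)^{-1}C^1_J\}\le|J|$ for every non-empty $J$. Then every box has at least as much probability under $N(0,C^1)$ as under $N(0,C^0)$.*

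*Proof.* Put $C^\theta=(1-\theta)C^0+\theta C^1$. The function $\theta\mapsto\log\det C_J^\theta$ is concave, and its derivative at zero is $\operatorname{tr}\{(C^0_J)^{-1}C^1_J\}-|J|\le0$. Hence
$$\beta_J(\theta):=-\frac{d}{d\theta}\det C^\theta_J\ge0\quad\text{on }[0,1].$$

Let $X\sim N(0,C^\theta)$ and $Q=(X_i^2/2)_i$, and let $Q'$ be the sum of three independent copies of $Q$. At $\xi\in[0,\infty)^d$, the Laplace transforms of $Q$ and $Q'$ are $D^{-1/2}$ and $D^{-3/2}$, where
$$D=1+\sum_{J\neq\emptyset}\det C_J^\theta\prod_{i\in J}\xi_i .$$
Write $\partial_J=\prod_{i\in J}\partial/\partial q_i$. Differentiating $D^{-1/2}$ shows that
$$\frac d{d\theta}E_\theta f(Q)=\frac12\sum_{J\ne\emptyset}\beta_J(\theta)\,E_\theta\big[(-1)^{|J|}\partial_Jf(Q')\big] \tag{6.1}$$
for $f(q)=e^{-\xi\cdot q}$. By linearity, (6.1) holds for $f(q)=\prod_ig_i(e^{-q_i})$ with polynomials $g_i$.

Let $g_i$ be a Bernstein polynomial of $x\mapsto\mathbf 1\{x\ge e^{-c_i^2/2}\}$. It is non-negative and non-decreasing on $[0,1]$, so the right-hand side of (6.1) is non-negative. Thus $E_1f(Q)\ge E_0f(Q)$. As the degrees increase, $f(Q)$ converges boundedly and almost surely to the indicator that $X$ lies in the box. $\square$

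**Lemma 6.2.** *Let $X=(X_1,\dots,X_d)$ be centred Gaussian, let $X_0=0$ and $0=x_0\le x_1\le\dots\le x_d$, and let $K$ be a box.*

*(a) If $E(X_j-X_i)^2\le x_j-x_i$ for all $0\le i<j\le d$, then*
$$P(X\in K)\ge P\big((B(x_j))_j\in K\big).$$

*(b) Suppose that $EX_j^2=x_j$ for all $j$, that the increments $X_j-X_{j-1}$ have pairwise non-positive covariances, and that each increment has non-negative covariance with $X_d$. Then*
$$P(X\in K)\le P\big((B(x_j))_j\in K\big).$$

*Proof.* Add independent $N(0,\varepsilon)$ variables to the increments and replace $x_j$ by $x_j+j\varepsilon$. The hypotheses persist, and the box probabilities converge as $\varepsilon\downarrow0$. We may therefore assume that both covariance matrices are positive definite and that, in (b), the covariances with $X_d$ are strictly positive.

The hypotheses also pass to subvectors. This is clear for (a). For (b), the new increments are sums of consecutive old ones, and deleting terminal increments can only increase their covariances with the last coordinate. It thus suffices to check the trace condition of Lemma 6.1 for $J=\{1,\dots,d\}$.

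The trace is unchanged when we pass to increments. Let $G$ be the covariance matrix of the increments of $X$, and let $\Delta=\operatorname{diag}(x_j-x_{j-1})$.

(a) Here $\operatorname{tr}(\Delta^{-1}G)=\sum_jG_{jj}/\Delta_{jj}\le d$.

(b) The matrix $G$ has non-positive off-diagonal entries and positive row sums. Let $M=G^{-1}$. We claim that $M_{ij}\le M_{jj}$ for all $i,j$. Otherwise the largest entry of column $j$, which is positive, would lie in a row $i\neq j$. This would give the contradiction
$$0=\sum_lG_{il}M_{lj}\ge M_{ij}\sum_lG_{il}>0 .$$
Now $\Delta_{jj}=G_{jj}+2\sum_{i<j}G_{ij}$ and $\operatorname{tr}(MG)=d$. Therefore
$$\operatorname{tr}(G^{-1}\Delta)=d+2\sum_{i<j}G_{ij}(M_{jj}-M_{ij})\le d .\qquad\square$$

Under (RC) or (LT), set $w^{(k)}(0-)=0$ and define a signed measure on $\{1,2\}\times[0,t_2]$ by
$$\lambda(k,du)=\pi_k\,\frac{dw^{(k)}(u)}{S^{(k)}(u)}.$$
It has mass $w(0)$ on $\{u=0\}$. Elsewhere it is non-negative under (RC) and non-positive under (LT). In integrals against $\lambda$, we write $F_j$ and $S_2$ for $F_j^{(k)}(u)$ and $S_2^{(k)}(u)$. The next identity is a version of the inverse-probability-of-censoring variance formula; compare Robins and Rotnitzky (1992) and Mao (2026).

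**Lemma 6.3.** *Under (RC) or (LT), for $s\le t$ in $I$,*
$$\zeta(s,t)=\int\{F(s)-F_1\}_+\{S_2-F(t)\}\,d\lambda,\qquad b(s)=\int\{F(s)-F_1\}_+\,d\lambda . \tag{6.2}$$
*Consequently,*
$$b(s)\{1-F(s)\}-\sigma^2(s)=\int\{F(s)-F_1\}_+\,F_2\,d\lambda . \tag{6.3}$$

*Proof.* Fix a group and omit its index. For real $x$, put
$$\Psi(u)=\frac{\{F(s)-F_1(u)\}\{S_2(u)-x\}}{S(u)} .$$
Since $S=S_2-F_1$, differentiation gives
$$-d\Psi=\frac{(S_2-F(s))(S_2-x)\,dF_1+(F_1-F(s))(F_1-x)\,dF_2}{S^2}.$$
Also $\alpha_j\,du/y=w\,dF_j/S^2$ and $\Psi(s)=0$. The integrals of this group in (2.2), with $x$ in place of $F(t)$, therefore sum to
$$-\int_0^sw\,d\Psi=\int_{[0,s]}\Psi\,dw .$$
Taking $x=F(t)$ gives the first formula in (6.2), and comparing coefficients of $x$ gives the second. Together they imply (6.3). $\square$

*Proof of Theorem 1.* Assume (3.3) and put $X=V/v$. For $s\le t$ we have $EX(s)X(t)\ge h_v(s)=EX(s)^2$, and hence
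$$E\{X(t)-X(s)\}^2\le h_v(t)-h_v(s).$$
In particular, $h_v$ is non-decreasing. Apply Lemma 6.2(a) with half-widths $c/(\rho v)$ on finite sets that increase to a dense subset of $I$. Path continuity then yields validity. This argument applies to every continuous centred Gaussian process satisfying (3.3).

Conversely, let $v$ be valid. Since (3.3) is trivial for $s=0$, fix $0<s<t$ in $I$. Let $r$ and $r_v$ be the correlations of $V$ and $V_v$ at these points. Choose weights that decrease to $1/\sigma$ on $\{s,t\}$ and to zero elsewhere. It follows that a standard bivariate normal law gives $[-c,c]^2$ at least as much probability with correlation $r$ as with correlation $r_v$.

As $c\downarrow0$, this probability is asymptotic to $2c^2/(\pi\sqrt{1-r^2})$ if $|r|<1$, and is of order $c$ if $|r|=1$. Thus $|r|\ge r_v$. Since $r\ge0$ and $V_v$ has covariance $\sigma^2(s)v(t)/v(s)$, this is (3.3). $\square$

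*Proof of Theorem 2.* We first bound $m$ from below. In the terms of group $k$ in (2.2), replace $F(t)$ by $S_2^{(k)}(s)=F(s)+S^{(k)}(s)$. Both braces are then non-negative for $j=1$ and non-positive for $j=2$. The same holds for any replacement between $F(s)$ and $S_2^{(k)}(s)$, in particular for $F(s)+S_{\min}(s)$. Summing over the groups gives
$$\sigma^2\ge b\,S_{\min},\qquad\text{and hence}\qquad F+S_{\min}\le m\le1. \tag{6.4}$$
The same termwise argument proves (6.4) for the estimators. Under $H_=$, the function $F+S_{\min}=\min_kS_2^{(k)}$ is non-increasing on $I$, so $\underline m-F\ge S_{\min}$.

For $0<s\le u\le t$ in $I$ we have $\underline m(u)\le m(s)$. The definition of $m$ also gives $b(s)\{m(s)-F(s)\}\le\sigma^2(s)$. Therefore
$$\frac{v_*(t)}{v_*(s)}\le\exp\Big(-\int_s^t\frac{dF}{m(s)-F}\Big)=1-\frac{F(t)-F(s)}{m(s)-F(s)}\le\frac{\zeta(s,t)}{\sigma^2(s)} .$$
By Theorem 1, $v_*$ is valid.

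Where $\sigma^2>0$, we can write
$$m=F+\frac{\sigma^2}{\max\{b,\ \sigma^2/(1-F)\}},$$
which is continuous in $(F,\sigma^2,b)$. Thus $\hat m\to m$ uniformly in probability on $I\cap[\delta,t_2]$ for each $\delta>0$. On $I\cap[0,\delta]$, (6.4) confines both $m$ and $\hat m$ to $[S_{\min}(\delta)-o_p(1),1]$. Letting $\delta\downarrow0$ shows that $m$ is continuous and that $\hat m$ is uniformly consistent on $I$. Because $\hat F$ is monotone and uniformly consistent, $\hat v_*$ and $\hat h_*$ are uniformly consistent as well.

The supremum norm of a non-zero continuous centred Gaussian process has a continuous distribution function that is strictly increasing on $[0,\infty)$. Hence $\hat c\to c_{v_*}$ in probability, and
$$E\varphi^*\to P\big(\sup_I\rho|V|>c_{v_*}\big)\le\alpha .$$

Under $H_{\neq}$, the estimated denominator in (3.4) is still at least $\hat S_{\min}(t_2)$. With probability tending to one, $\hat v_*$ and the weight therefore stay between positive constants, and $\hat c$ is bounded. As $\sup_I|W_{n_1,n_2}|\to\infty$ in probability, the test is consistent. $\square$

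*Proof of Theorem 3.* (a) Since $F_2^{(k)}(0)=0$, the mass of $\lambda$ at $u=0$ does not contribute to (6.3). Under (LT) we thus have $b(1-F)\le\sigma^2$. Hence $m\equiv1$ and $v_*=1-F$.

(b) Put $X=V/(1-F)$. By (6.2), for $s\le t$,
$$EX(s)X(t)=\int A_sD_t\,d\lambda,\qquad A_s=\frac{\{F(s)-F_1\}_+}{1-F(s)},\qquad D_t=1-\frac{F_2}{1-F(t)} .$$
Both factors are non-negative, $A_s$ is non-decreasing in $s$, and $D_t$ is non-increasing in $t$. Under (RC), $\lambda\ge0$.

Take $s_1<\dots<s_d$ in $I$, and let $\delta_1,\dots,\delta_d$ be the increments of $(0,X(s_1),\dots,X(s_d))$. With $A_{s_0}=0$,
$$E\delta_i\delta_j=\int(A_{s_i}-A_{s_{i-1}})(D_{s_j}-D_{s_{j-1}})\,d\lambda\le0\qquad(i<j),$$
$$E\delta_iX(s_d)=\int(A_{s_i}-A_{s_{i-1}})\,D_{s_d}\,d\lambda\ge0 .$$

Given $h_0(t_1)\le x_1<\dots<x_d\le h_0(t_2)$, choose $s_j$ as the first time in $I$ at which $h_0=x_j$. These times increase, even if $h_0$ is not monotone. Lemma 6.2(b) yields
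$$P\big(\sup_I\psi(h_0)|X|\le c\big)\le P\big(\max_j\psi(x_j)|B(x_j)|\le c\big).$$
Letting the $x_j$ become dense proves (b).

(c) In both groups take $\alpha_1\equiv1$, $\alpha_2=\mathbf 1_{[0,1]}$ and exponential censoring with rate one. Splitting (2.2) at $u=1$ represents $V$ on $[1,\infty)$ as a sum of two independent processes. The first is affine in $F(t)$ with Gaussian coefficients, so its paths are bounded. The second has covariance
$$S(s)S(t)\int_1^s\frac{du}{y(u)}=\frac{e^{-(t-s)}-e^{-(s+t-2)}}{2e},\qquad1\le s\le t .$$
It is an Ornstein–Uhlenbeck process started at zero, so its paths are almost surely unbounded.

On $[1,\infty)$, the functions $\sigma^2$ and $1-F$ are bounded away from zero and infinity. Fix $t_1>0$ so small that $h_0(t_1)<\inf_{t\ge1}h_0(t)$. As $t_2\to\infty$, the critical values stay bounded and the weights stay bounded away from zero. The asymptotic sizes therefore tend to one. $\square$

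*Proof of Theorem 4.* (a) By (3.4),
$$L_*-L_0=2\int_I\Big(\frac1{\underline m-F}-\frac1{1-F}\Big)\,dF\ge0. \tag{6.5}$$
Let $O(x)=e^{-x/2}B(e^x)$, $x\in\mathbb R$, and $p_c(L)=P(\sup_{[0,L]}|O|>c)$. Theorem 2 and the proof of Theorem 3(b) give
$$p_c(L_0)\le P\big(\sup_I|V|/\sigma>c\big)\le p_c(L_*).$$
By stationarity of $O$,
$$p_c(L+\varepsilon)-p_c(L)=P\Big(\sup_{[-L,0]}|O|\le c<\sup_{[0,\varepsilon]}|O|\Big),$$
which is non-increasing in $L$. Thus $p_c$ is concave and non-negative, and $p_c(L_*)\le(L_*/L_0)\,p_c(L_0)$. Taking $c=c_{v_*}$ and $c=c_{v_0}$ proves (3.5).

For (3.6), put $z=F(t_2)$. Keeping only the mass at $u=0$ in (6.2) gives
$$\zeta(s,t_2)\ge w(0)F(s)(1-z).$$
Moreover, $\{F(s)-F_1\}_+\le F(s)(z-F_1)/z$ and $z-F_1^{(k)}(u)\le S^{(k)}(u)$. Treating $u=0$ and $u>0$ separately, we obtain
$$b(s)\le\frac{F(s)}z\,\{w(0)z+w(t_2)-w(0)\}=\frac{F(s)}z\,w(0)\,(z+R-1).$$
For $s>0$ we have $b(s)>0$ by (6.2), and (2.3) now shows that
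$$F(s)+\frac{\sigma^2(s)}{b(s)}=z+\frac{\zeta(s,t_2)}{b(s)}\ge\frac{zR}{z+R-1}=:m_0 .$$
Since $m_0\le1$, it follows that $\underline m\ge m_0$. By (6.5),
$$L_*-L_0\le2\int_0^z\Big(\frac1{m_0-x}-\frac1{1-x}\Big)\,dx=2\log\frac{m_0(1-z)}{m_0-z}=2\log R .$$

For sharpness, take two identical groups with $\alpha_2=\mathbf 1_{[0,1]}$ and $\alpha_1=\mathbf 1_{(1,\infty)}$. Let $w=1$ on $[0,1)$ and $w=R$ afterwards. With $\eta=e^{-1}$, (6.2) gives $m\equiv\eta R/(\eta+R-1)$ for $t_1>1$. As $t_1\downarrow1$ and $t_2\to\infty$, we have $F(t_1)\to0$ and $F(t_2)\to\eta$. Then $L_0>0$ eventually, and (6.5) tends to $2\log R$.

(b) Differentiating (2.2) and (2.3) gives, on $I$,
$$d\sigma^2=(w-2b)\,dF,\qquad db=\sum_k\pi_k\Big\{\frac1{y^{(k)}(t)}-\int_0^t\frac{\alpha_1^{(k)}+\alpha_2^{(k)}}{y^{(k)}}\,du\Big\}\,dF. \tag{6.6}$$
Hence $q=b/\sigma^2$ is a Lipschitz function of $F$. Put $\ell(t)=\int_{t_1}^tw\,dF/\sigma^2$. The increments of $\ell$ and $F$ are comparable up to constants.

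Let $r$ be the correlation function of $Z=V/\sigma$. For $s\le t$ with $\ell(t)-\ell(s)$ small, (2.3) and (6.6) give, uniformly,
$$\begin{aligned}\log r(s,t)&=\log\big[1-q(s)\{F(t)-F(s)\}\big]+\int_s^tq\,dF-\tfrac12\{\ell(t)-\ell(s)\}\\&=-\tfrac12\{\ell(t)-\ell(s)\}+O\big(\{\ell(t)-\ell(s)\}^2\big).\end{aligned}$$
If $F(s)<F(t)$, then $r(s,t)<1$. This follows from the Cauchy–Schwarz inequality in (2.2), because $(s,t]$ contributes positively to $\sigma^2(t)$.

Indexed by $\ell\in[0,\Lambda]$, the process $Z$ is therefore continuous with unit variance. Its correlation is below one off the diagonal and satisfies $1-r\sim|\ell-\ell'|/2$ uniformly near it. For such processes, the locally stationary form of Pickands' theorem (Berman, 1974; Hüsler, 1990) states that
$$P(\sup Z>c)\sim\tfrac12\Lambda\,c\,\phi(c),\qquad c\to\infty,$$
where $\phi$ is the standard normal density.

Since $r\ge0$, all differences $Z(s)-Z(t)$ have variance at most two. By Gaussian concentration, the probability of crossing both $c$ and $-c$ is at most $\exp\{-c^2(1+o(1))\}$. Thus $P(\sup|Z|>c)\sim\Lambda c\phi(c)$. The same argument gives $p_c(L)\sim Lc\phi(c)$, and both limits follow. The limit for $a_*$ uses only $L_*>0$.

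Finally, (6.6) yields
$$\Lambda-L_0=2\int_I\Big(q-\frac1{1-F}\Big)\,dF .$$
Under (RC) the integrand is non-negative by (6.3), and it is a continuous function of $F$. If the integral vanishes, then $q=1/(1-F)$ on $I$. In that case (2.3) is the covariance of $V_{v_0}$. $\square$

*Proof of Theorem 5.* Extend $F$ to $[0,t_2]$ and define $\bar S$ by $1/\bar S=\sum_k\pi_k/S^{(k)}$. As $dS^{(k)}\le-dF$, Jensen's inequality gives
$$d\bar S=\bar S^2\sum_k\pi_k\frac{dS^{(k)}}{(S^{(k)})^2}\le-dF .$$
Thus $F+\bar S$ is non-increasing and at most one.

For $s>0$, (6.2) shows that $F(s)+\sigma^2(s)/b(s)$ is the mean of $F+\bar S$ under the probability measure
$$\mu_s(du)\ \propto\ \{F(s)-F(u)\}_+\,\frac{dw(u)}{\bar S(u)} .$$
This mean is at most one, so it equals $m(s)$. For $s<s'$, the density $d\mu_s/d\mu_{s'}$ is non-increasing in $u$. Chebyshev's inequality for similarly ordered functions gives $m(s)\ge m(s')$. Hence $\underline m=m$ and
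$$\frac{v_*(t)}{v_*(s)}=\exp\Big(-\int_s^t\frac b{\sigma^2}\,dF\Big),\qquad0<s\le t. \tag{6.7}$$
If $t_1>0$, then (6.6) and (6.7) imply $L_*=\Lambda$, and the proof of Theorem 4(b) gives $a_*(\alpha)/\alpha\to1$.

Now let $v$ be valid. Apply (3.3) along a partition $s=u_0<\dots<u_N=t$ and use $1-x\le e^{-x}$. This gives
$$\frac{v(t)}{v(s)}\le\exp\Big(-\sum_{i<N}\frac{b(u_i)}{\sigma^2(u_i)}\{F(u_{i+1})-F(u_i)\}\Big).$$
Refining the partition and using (6.7), we obtain $v(t)/v(s)\le v_*(t)/v_*(s)$. The covariance of $V_{v_*}$ therefore satisfies (3.3) with the scale function $v$. By the first part of the proof of Theorem 1, $\sup_I\rho|V_{v_*}|$ is stochastically no larger than $\sup_I\rho|V_v|$, for every weight $\rho$. $\square$

## References

Bajorunaite, R. and Klein, J. P. (2007). Two-sample tests of the equality of two cumulative incidence functions. *Comput. Statist. Data Anal.* 51, 4269–4281.

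Berman, S. M. (1974). Sojourns and extremes of Gaussian processes. *Ann. Probab.* 2, 999–1026.

Beyersmann, J., Di Termini, S. and Pauly, M. (2013). Weak convergence of the wild bootstrap for the Aalen–Johansen estimator of the cumulative incidence function of a competing risk. *Scand. J. Stat.* 40, 387–402.

Dietrich, M. T., Dobler, D. and de Gunst, M. C. M. (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308.

Dobler, D., Beyersmann, J. and Pauly, M. (2017). Non-strange weird resampling for complex survival data. *Biometrika* 104, 699–711.

Dobler, D. and Pauly, M. (2014). Approximative tests for the equality of two cumulative incidence functions of a competing risk. arXiv:1402.2209.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20, 393–403.

Glaz, J. and Johnson, B. McK. (1984). Probability inequalities for multivariate distributions with dependence structures. *J. Amer. Statist. Assoc.* 79, 436–440.

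Hall, W. J. and Wellner, J. A. (1980). Confidence bands for a survival curve from censored data. *Biometrika* 67, 133–143.

Hüsler, J. (1990). Extreme values and high boundary crossings of locally stationary Gaussian processes. *Ann. Probab.* 18, 1141–1158.

Latała, R. and Matlak, D. (2017). Royen's proof of the Gaussian correlation inequality. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, 265–275.

Lin, D. Y. (1997). Non-parametric inference for cumulative incidence functions in competing risks studies. *Stat. Med.* 16, 901–910.

Mao, L. (2026). Aalen–Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Nair, V. N. (1984). Confidence bands for survival functions with censored data: a comparative study. *Technometrics* 26, 265–275.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, Birkhäuser, 297–331.

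Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.

Šidák, Z. (1968). On multivariate normal probabilities of rectangles: their dependence on correlations. *Ann. Math. Statist.* 39, 1425–1434.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.
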